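\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Names}{\mathbf{Names}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\smallskip\noindent{\bf Proof.\ }}
\newcommand{\qed}{\ \ \rule{1ex}{1ex}}

\begin{document}
\title{Entropy of the Set of Vertex-Names in Sparse Graphs With Short-Range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
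Give each vertex of a sparse $N$-vertex graph a random name of length $O(\log N)$, and then forget which vertex had which name. Aldous and Ross asked how random the lost assignment is, and how to measure the dependence between the graph and the names. We give variational formulas, exact up to $o(N\log N)$, under short-range assumptions. If the graph is known, the names are distinct, and distant names say little about a neighborhood, then the set of names is best compressed by cutting the graph into bounded pieces and one anchored part. Under two further regularity conditions its entropy is the minimum, over partitions of the vertices into blocks $B$, of $\sum_B(\ent(\mbox{names in }B)-\log N)$. The graph need not be amenable, symmetric or locally tree-like. If the graph is unknown, with any distribution, and the names are produced one independent letter position at a time by an approximately local rule, then a two-part code is optimal. For such names on a known connected graph of bounded degree, with edges recognizable from two-vertex marginals, we find the sharp name length needed to recover almost all adjacencies.
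\end{abstract}

\section{Introduction}

A list becomes cheaper to describe once its order is declared irrelevant. For $N$ distinct exchangeable items the saving is $\log N!$. For other dependent items there is no such simple rule, because the items carry clues about their own order. This paper finds the saving, to first order, when the dependence is of short range along a sparse graph.

We work in the setting of Aldous and Ross \cite{AR}. A random graph-with-vertex-names $\GG$ has $N$ vertices, $O(N)$ edges and names of length $O(\log N)$, and entropies are measured on the scale $N\log N$. It has two ingredients, the unlabelled graph $\GG^{unl}$ and the unordered collection $\Names$. Having calculated $\ent(\GG)$ in particular models, Aldous and Ross call for general results. They ask how much randomness remains in the assignment of names to vertices when both ingredients are given, and they pose the problem of quantifying the dependence between the ingredients in an interpretable way. Both questions come down to the entropy of the set $\Names$, with and without knowledge of the graph.

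Logarithms are natural, $\ent(\cdot\,|\,\cdot)$ is the averaged conditional entropy, and $I$ is mutual information. Dependence on $N$ is usually suppressed.

\paragraph{A known graph.}
Let $G$ be a deterministic graph on $V=\{1,\ldots,N\}$, with balls $\Gamma_r(v)$. Let the names $X=(X_v)$ take values in a set of size at most $N^b$, for a constant $b$. Write $X_B$ for the names in $B$, listed in increasing order of vertex, and put $h(B)=\ent(X_B)$. Shuffle the names by an independent uniform permutation $\sigma$, so that $Y_{\sigma(v)}=X_v$. The {\em assignment entropy} is
\begin{equation}\label{Xi}
\Xi=\ent(\sigma|Y)=h(V)+\log N!-\ent(Y).
\end{equation}
For distinct names, $\ent(\Names)=\ent(Y)-\log N!=h(V)-\Xi$. This remains true up to $o(N\log N)$ if the names are {\em essentially distinct}, meaning that the mean number of vertices with non-unique names is $o(N)$.

We say the names have {\em short-range dependence} if the following hold.
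\begin{itemize}
\item[(S1)] For all $r$ and $\eps>0$ there is $m$ such that, for large $N$, all but $\eps N$ vertices have $|\Gamma_r(v)|\le m$.
\item[(S2)] For all $\rho$ and $\eps>0$ there is $r$ such that, for large $N$, all but $\eps N$ vertices have $I(X_{\Gamma_\rho(v)};X_{V\setminus\Gamma_r(v)})\le\eps\log N$.
\end{itemize}

A {\em cutting} $c$ divides $V$ into an {\em anchored} set $V_0$, possibly empty, and $n\ge0$ nonempty {\em pieces} $B_1,\ldots,B_n$. It suggests a code for $\Names$. Send the anchored names in their places, and send the pieces as if they were an unordered sample from a single distribution, which saves about $\log N$ per piece. We allow the cutting $\CC$ to be a function of $X$. Writing $\ent_c$ for entropy under $\Pr(\cdot\,|\,\CC=c)$, and $J$ for an independent uniform element of $\{1,\ldots,n\}$, define
\[
\cost(\CC)=\ent(\CC)+\sum_c\Pr(\CC=c)\Big[\ent_c(X_{V_0})+n\big(\ent_c(X_{B_J})-\log N\big)\Big].
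\]

\begin{Theorem}\label{T1}
For distinct names with short-range dependence,
\[ \ent(\Names)=\min_{\CC}\cost(\CC)+o(N\log N). \]
For each $\eps>0$ the minimum is attained within $\eps N\log N$, for large $N$, by a cutting with $\ent(\CC)=O(N)$ whose pieces have bounded size and diameter.
\end{Theorem}

The minimum simplifies when the names are {\em regular}, meaning that they have the following two properties.
\begin{itemize}
\item[(R1)] Uniformly in $v$ and $B$, the information $-\log p(X_v|X_B)$ differs from its mean by $o(\log N)$ in $L^1$. Here $p$ is the conditional mass function.
\item[(R2)] For each $k$ we have $I(B;X_B)=o(\log N)$, uniformly over random sets $B$ of size at most $k$ that are independent of $X$.
\end{itemize}
The first is an equipartition property. The second says that names do not spell out their own locations.

\begin{Theorem}\label{T2}
For regular names with short-range dependence, distinct or not,
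\begin{equation}\label{part}
\Xi=\max_{\PP}\Big\{|\PP|\log N-\Big(\sum_{B\in\PP}h(B)-h(V)\Big)\Big\}+o(N\log N),
\end{equation}
where $\PP$ ranges over partitions of $V$. So for essentially distinct names
\[ \ent(\Names)=\min_{\PP}\sum_{B\in\PP}\big(h(B)-\log N\big)+o(N\log N). \]
\end{Theorem}

\paragraph{An unknown graph.}
Now let $G$ be a random graph on $V$ with any distribution. It may carry marks, such as edge directions, as long as it takes finitely many values. Here we need more structure in the names. Fix an alphabet $\bA$ of size $A$ and let $L\sim\beta\log N$ with $0<\beta<\infty$. The names have {\em i.i.d.\ columns} if $X_v=(x^1_v,\ldots,x^L_v)$ where, given $G$, the columns $x^s\in\bA^V$ are independent with a common law $\nu_G$.

A {\em local rule of size $m$} is a pair $(f,\Pi)$. Here $\Pi$ partitions the set $V\times\{1,\ldots,m\}$ of {\em slots} into classes of size at most $m$, and $f=(f_v)$ consists of maps $\{0,1\}^m\to\bA$. Give each class an independent fair bit, and let $v$ apply $f_v$ to the bits in its slots. Call the law of the resulting column $\nu_{f,\Pi}$. For laws on $\bA^V$, let $\bar d$ be the least mean fraction of disagreeing sites over all couplings. Names with i.i.d.\ columns are {\em locally generated} if
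\[ \lim_{m\to\infty}\limsup_{N\to\infty}\ \Ex\min_{(f,\Pi)\ \mathrm{of\ size}\ m}\bar d(\nu_G,\nu_{f,\Pi})=0. \]
This class includes the hybrid model of \cite{AR} and high-temperature Markov random fields on graphs of bounded degree.

\begin{Theorem}\label{T3}
For any random graph with locally generated names,
\begin{equation}\label{two}
\ent(X)=\min_W\big\{\ent(W)+L\,\ent(x^1|W)\big\}+o(N\log N),
\end{equation}
where $W$ ranges over functions of $G$.
\end{Theorem}

So nothing beats describing some feature $W$ of the graph and then coding the columns separately. The theorems combine to answer the two questions of \cite{AR} for this class.

\begin{Corollary}\label{C4}
Suppose the names are locally generated and essentially distinct, and the law of $(G,X)$ is invariant under relabelling. Let $\GG$ be the isomorphism class of $(G,X)$, and let $h_G$ be the function $h$ computed given $G$. Then, up to $o(N\log N)$,
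\begin{align*}
\ent(\Names)&=\min_W\{\ent(W)+L\,\ent(x^1|W)\}-N\log N,\\
\ent(\Names|\GG^{unl})&=\Ex\min_{\PP}\sum_{B\in\PP}(h_G(B)-\log N),\\
\ent(\GG|\GG^{unl},\Names)&=\Ex\big[h_G(V)-\log|\Aut\, G|\big]-\ent(\Names|\GG^{unl}).
\end{align*}
\end{Corollary}

The third line is the randomness of the assignment. The difference of the first two is $I(\GG^{unl};\Names)$, our measure of dependence between the two structures.

The partition formula also says when the names can be put back. Call edges {\em recognizable} if, for some fixed $\eta>0$, the law of $(x^1_u,x^1_v)$ for any adjacent pair is at variation distance at least $\eta$ from that for any distinct non-adjacent pair.

\begin{Corollary}\label{C5}
Take deterministic connected graphs of bounded degree, with locally generated names and recognizable edges. Put
\[ \kappa=\lim_{\eps\downarrow0}\liminf_{N\to\infty}\min_{|\PP|\ge\eps N}\frac{\sum_{B\in\PP}\ent(x^1_B)-\ent(x^1)}{|\PP|}. \]
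If $\beta\kappa>1$, one can estimate from $Y$ which pairs of entries were adjacent, with $o(N)$ errors in mean. If $\beta\kappa<1$, one cannot.
\end{Corollary}

Section \ref{sec:rem} discusses the method, the hypotheses and earlier work, and Section \ref{sec:back} collects tools. Section \ref{sec:ex} treats examples. The proofs are in Sections \ref{sec:known} and \ref{sec:unknown}, and Section \ref{sec:open} lists what remains open.

\section{Remarks on compressing a set of names}\label{sec:rem}

The upper bounds on entropy are instances of subadditivity. For the lower bounds one would naturally try to count the rearrangements of the names that look typical. That requires the probability that the names fit two differently placed copies of the graph at once, and for a general graph and a general law this seems out of reach.

We instead look at the conditional law of the adjacencies given the names. An adjacency whose conditional probability is bounded below can be disclosed at cost $O(1)$, which is negligible. We disclose such adjacencies until few are left. The remaining neighbors of a name are then spread over many candidates, and so they can be removed from a random subsample of the names without noticeably changing its law. Once they are removed, short-range dependence says that the subsample is useless for predicting the name.

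\subsection{Remarks on the hypotheses}\label{sec:hyp}

Condition (S1) holds for bounded degrees and for every locally weakly convergent sequence. On a graph of bounded degree, (S2) holds whenever each name is a function of independent variables placed within bounded distance. The functions are unrestricted, so Theorem \ref{T1} covers cryptographic relations of the kind mentioned in \cite{AR}.

On a deterministic graph, names with i.i.d.\ columns are regular. For (R1), the information is a sum of $L$ independent terms with variances bounded in terms of $A$. For (R2), the size of $B$ and the empirical distribution of the columns of $X_B$ form a sufficient statistic for $B$, with $L^{O(1)}$ values.

Markov random fields of bounded degree that satisfy Dobrushin's condition uniformly obey (S2), by exponential decay of boundary influence. They are also locally generated. Indeed, heat-bath sweeps through the classes of a proper coloring converge geometrically in $\bar d$, and a bounded number of sweeps with rounded probabilities is a local rule.

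Short-range dependence cannot simply be dropped from Theorem \ref{T2}. For prime $N$, take a uniform polynomial $q$ over $\mathbb{F}_N$ of degree less than $N/2$, and assign the names $(a,q(a))$, $a\in\mathbb{F}_N$, in uniform random order. These names are regular and $\ent(\Names)\sim\frac12N\log N$, but every partition gives at least $(1-o(1))N\log N$.

Nor can local generation be dropped from Theorem \ref{T3}. Let $G$ encode $L$ independent uniform words in $\{0,1\}^V$, and let each column be one of them chosen uniformly. Then $\ent(X)\sim(1-e^{-1})LN\log2$. But $L\,\ent(x^1|W)\ge\ent(G|W)$, so the minimum in \eqref{two} is at least $LN\log 2$.

\subsection{Related work}

Closest to Theorem \ref{T2} and Corollary \ref{C5} is the work of Wang and Hu \cite{WH} on matching several shuffled views of independent objects, which extends the two-database problem of \cite{CMK}. They show that the threshold for almost exact matching is a minimum over partitions of the views. This minimum is the multivariate mutual information of \cite{Chan}, which equals the secret key capacity of Csisz\'ar and Narayan \cite{CN}. In our language their graph is a disjoint union of identical small components, and their proof uses independence between the components. We show that the partition structure persists on arbitrary sparse graphs, expanders included, and that it gives the first-order entropy at every name length. They also treat Gaussian data and exact recovery, which we do not.

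Reassembly from unordered local data was formulated by Mossel and Ross \cite{MR}. For the square jigsaw with independent uniform edge colors, the threshold for exact reconstruction was located within a constant factor in \cite{BBN,Mart}, a finer scale than ours. Lee, Pernice, Rajaraman and Zadik \cite{LPRZ} give a variational formula for recovering a general, sufficiently dense, planted subgraph. Their noise is independent of the planted object, whereas our false adjacencies are created by the names themselves.

The upper bound in Theorem \ref{T3} is the two-part code behind the index of resolvability \cite{BC}. Bounds of that type underlie the Fano lower bounds for learning graphical models \cite{SW,SC}. Our contribution is the matching inequality. For graphs with marks from a fixed alphabet there is a theory of entropy and universal compression at order $N$ \cite{BoC,DA}, but there the unordered marks have negligible entropy.

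Several ideas in the proofs have familiar sources. The second moment calculation in Lemma \ref{Ldel} is of the kind used for spread measures \cite{ALWZ,MNSZ}. Disclosing a little information to remove correlation recalls the pinning lemma \cite{Mon}, and our increasing radii imitate the strong regularity lemma \cite{AFKS}.

\section{Some technical background}\label{sec:back}

Let $\EE$ be the binary entropy function and put $\psi(t)=\EE(t)+t\log A$, a concave function vanishing at $0$. Suppose $x,x'\in\bA^V$ disagree at a mean fraction $t$ of sites. Fano's inequality at each site gives, for any partition $\PP$ and any random variable $W$,
\begin{equation}\label{fano}
\sum_{B\in\PP}\big|\ent(x_B|W)-\ent(x'_B|W)\big|\le N\psi(t).
\end{equation}
Suppose $(U,Q)$ and $(U',Q')$ are within variation distance $\eta$, and $U,U'$ lie in a set of size $K$. Coupling them and conditioning on whether they agree gives
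\begin{equation}\label{tv}
\ent(U|Q)\ge\ent(U'|Q')-\eta\log K-\log2.
\end{equation}
Marton's inequality \cite{Mar} says that a law on $n$ bits with entropy $n\log2-D$ can be coupled to fair independent bits with at most $\sqrt{nD/2}$ disagreements in mean. So if $(f,\Pi)$ has size $m$, and $\zeta$ is a random assignment of bits to slots that is constant on classes, then
\begin{equation}\label{marton}
\bar d\big(\law(f(\zeta)),\nu_{f,\Pi}\big)\le m^2\sqrt{(|\Pi|\log2-\ent(\zeta))/N}.
\end{equation}

We need two facts about the submodular function $h$; see \cite[Chapters 44 and 48]{Sch}. Write $y(B)=\sum_{v\in B}y_v$. By the Dilworth truncation theorem, some $y\in\mathbb{R}^V$ satisfies
\begin{equation}\label{dual}
y(B)\le h(B)-\log N\ \ (B\neq\emptyset),\qquad y(V)=\min_\PP\sum_{B\in\PP}(h(B)-\log N).
\end{equation}
By Edmonds' theorem, a vector with $y(B)\le h(B)$ for all $B$ is coordinatewise at most a convex combination of the vectors $y^\prec_v=\ent(X_v|X_u,u\prec v)$, where $\prec$ ranges over linear orders of $V$.

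An {\em $\eps$-thinning} of a finite set is a random subset $S$ that omits each element independently with probability $\eps$, independently of all other variables. For any array $\xi=(\xi_a)$ the chain rule gives
\begin{equation}\label{han}
\ent(\xi)\ge\ent(\xi_S|S)\ge(1-\eps)\sum_a\ent(\xi_a|S_a,\xi_{S_a}),\qquad S_a=S\setminus\{a\}.
\end{equation}
Both main proofs use the next lemma.

\begin{Lemma}\label{Ldel}
Let $\xi$ be a random variable and $R$ a random set with $|R|\le m$ and $\Pr(a\in R|\xi)\le\delta$ for every $a$. For an $\eps$-thinning $S$, the variation distance between $(\xi,S)$ and $(\xi,S\setminus R)$ is at most $\sqrt{m\delta\eps^{-m}}$.
\end{Lemma}

\proof Condition on $\xi$. The density of $S\setminus R$ with respect to the law of $S$ is $s\mapsto\Ex[\eps^{-|R|}1_{\{R\cap s=\emptyset\}}]$. With $R'$ an independent copy of $R$, its mean square is
\[ \Ex\,\eps^{-|R\cap R'|}\le1+\eps^{-m}\Pr(R\cap R'\ne\emptyset)\le1+m\delta\eps^{-m}. \]
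Now apply the Cauchy--Schwarz inequality. \qed

\section{Examples}\label{sec:ex}

As in \cite{AR}, a {\em rate} is the coefficient of $N\log N$.

\subsection{Invariant names on Cayley graphs}

{\bf Model.} Take Cayley graphs of bounded degree in which non-identity elements of bounded order have word length tending to infinity. Examples are the tori $\mathbb{Z}_n^d$, and the large-girth expanders on $SL_2(\mathbb{F}_p)$ generated by $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose. Take regular, translation-invariant names with short-range dependence, and write $h_1=\ent(X_v)$.

\smallskip\noindent{\bf Entropy formula.} $\Xi=\big(N\log N-Nh_1+h(V)\big)^++o(N\log N)$.

\proof Let $B$ be a smallest nonempty set minimizing $(h(B)-\log N)/|B|$, translated to contain the identity, and call the minimum $c_*$. Every partition has $\sum(h(\cdot)-\log N)\ge Nc_*$. By submodularity, a nonempty intersection of minimizers is a minimizer. So translates of $B$ are equal or disjoint, and $B$ is a subgroup.

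Along a subsequence where $|B|\to\infty$, subadditivity over the cosets gives $Nc_*\ge h(V)-o(N\log N)$. Along a subsequence where $|B|$ is bounded, its elements are far apart. Then (S2), which holds at every vertex by invariance, gives $h(B)=|B|h_1-o(\log N)$, so $c_*\ge h_1-\log N-o(\log N)$. Thus one of the two trivial partitions is asymptotically optimal in \eqref{part}. \qed

\smallskip\noindent{\bf Remark.} Suppose these graphs are $d$-regular with girth tending to infinity, and the columns are zero-field Ising samples with coupling $K>0$ and $d\tanh K<1$. Local marginals converge to those on the tree, and the entropy per site of a column tends to $\log2-di/2$, where $i=K\tanh K-\log\cosh K$; see \cite{DM}. So $\Xi$ has rate $(1-\beta di/2)^+$, and the threshold in Corollary \ref{C5} is $\beta=2/(di)$.

\subsection{Differences along the edges of a random regular graph}

{\bf Model.} Let $H$ be a uniform simple $d$-regular graph, $d\ge3$, with $N$ edges labelled uniformly by $V$. Give each vertex of $H$ an independent uniform binary string of length $L\sim\lambda\log_2N$, where $\lambda>1$. Name each edge by the sum mod $2$ of the strings at its ends. So $G$ is the line graph, marked with the stars of $H$. Put $\varrho=1-2/d$.

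\smallskip\noindent{\bf Entropy rate formula.} The rates of $\ent(\Names|\GG^{unl})$ and $\ent(\Names)$ are
\[ \lambda-1-(\lambda\varrho-1)^+\qquad\mbox{and}\qquad\lambda-1-(\lambda\varrho-1-\varrho)^+ . \]
Hence $I(\GG^{unl};\Names)$ has rate $\min\{(\lambda\varrho-1)^+,\varrho\}$.

\proof The names are pairwise independent and uniform, so essentially distinct. The mean number of cycles of each fixed length is $O(1)$, so the largest number of edge-disjoint cycles in $H$ has mean $o(N)$.

A connected edge set with $e$ edges and $u$ vertices has entropy $(u-1)L\log2$, and splitting a block into its components can only lower the partition sum. In units of $\log N$, a tree contributes $\lambda e-1\ge(\lambda-1)e$. Any other connected block contributes at least $2\lambda e/d-\lambda-1$, and there are $o(N)$ of these. So the first rate is at least $\min\{\lambda-1,2\lambda/d\}$, and the trivial partitions attain this.

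For the second rate, regard the model as a local rule in which $\Pi$ groups the $2N$ edge ends, randomly ordered within each edge, into vertices. Unused slots are ignored. Then $\ent(\Pi)=(2N-2N/d)\log N+O(N)$. Apply Proposition \ref{Pvis}(b) below. The refinement $\Pi'$ is a graph obtained by splitting vertices of $H$. Merging them again costs $(|\Pi'|-2N/d)\log N+O(N)$, so $\ent(\Pi')\ge(2N-\Ex|\Pi'|)\log N-O(N)$.

A component of the split graph therefore contributes $2e-u+\lambda(u-1)$ to the lower bound. This is at least $\lambda e$ for a tree, and at least $(2+2(\lambda-1)/d)e-\lambda$ for each of the $o(N)$ other components. So $\ent(X)$ has rate at least $\min\{\lambda,2+2(\lambda-1)/d\}$. Constant $W$ and $W=G$ attain this. Subtract $1$. \qed

\smallskip\noindent{\bf Remark.} Apart from a few short cycles, every bounded set of names is exactly independent. Yet for $\lambda>1+1/\varrho$ the set of names carries the full first-order entropy $\varrho N\log N$ of the unlabelled graph.

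\subsection{The hybrid model}

{\bf Model.} This is the model of \cite[Section 5]{AR}, with $\beta\log A>1$ in our notation. Each arriving vertex links to each earlier one with probability $\alpha/N$. It takes each letter from a uniform choice among the linked names and a fresh uniform name. We keep the edge directions, which costs $O(N)$, and relabel uniformly.

\smallskip\noindent{\bf Entropy formula.} All three formulas of Corollary \ref{C4} hold, for every $\alpha$.

\proof The names are essentially distinct by \cite[Lemma 7]{AR}. Let $\mathcal{T}_v$ be the set reachable from $v$ along directed edges, including $v$. The letter at $v$ is a function of the fresh letters and the choices in $\mathcal{T}_v$. By \cite[Lemma 5(a)]{AR}, the mean number of $w$ with $\mathcal{T}_w\cap\mathcal{T}_v\neq\emptyset$ is $O(1)$. Replace the letter at $v$ by a constant when this number exceeds $K$, which affects a mean fraction $O(1/K)$ of vertices. Each remaining letter reads at most $K$ vertices, and each vertex is read at most $K$ times. Simulating fresh letters and choices by enough fair bits gives a local rule with arbitrarily small further error. \qed

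\section{A known graph}\label{sec:known}

We prove Theorem \ref{T1} and then deduce Theorem \ref{T2}.

\subsection{The upper bound}

For a cutting $\CC$ put
\[ Z=\big(\CC,\ X_{V_0},\ \{X_{B_1},\ldots,X_{B_n}\}\big), \]
where the last entry is an unordered set of tuples. Then $Z$ determines $\Names$. Given $\CC=c$, list the pieces in an independent uniform order $\tau$, so that $U_j=X_{B_{\tau(j)}}$. Since names are distinct,
\begin{equation}\label{Z}
\ent_c(Z)=\ent_c(X_{V_0},U_1,\ldots,U_n)-\log n!.
\end{equation}
Also $n\log N-N\le\log n!\le n\log N$. Subadditivity now gives
\[ \ent(\Names)\le\ent(Z)\le\cost(\CC)+N. \]
It remains to find a cutting for which both inequalities are nearly equalities.

\subsection{Choosing the cutting}

Fix an integer $k\ge2$. An error is {\em small} if it is at most $C_bk^{-1}N\log N+o(N\log N)$, where $C_b$ depends only on $b$. Constants in $O(N)$ terms may depend on $k$ and on the parameters chosen next.

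Put $M=2k^2$ and $r_0=1$. By (S2) and (S1) we can choose radii $r_{i+1}\ge kr_i$, and then $m$, so that for large $N$ all but $N/k$ vertices satisfy
\begin{equation}\label{good}
I(X_{\Gamma_{kr_i}(v)};X_{V\setminus\Gamma_{r_{i+1}}(v)})\le k^{-1}\log N\quad(0\le i<M),\qquad|\Gamma_{2r_M}(v)|\le m.
\end{equation}
Call these vertices {\em good}. Put $\delta=m^{-1}k^{-m-5}$.

We build cuttings $\CC_0,\CC_1,\ldots$, with associated variables $Z_0,Z_1,\ldots$. Each piece of $\CC_i$ will consist of at most $k$ good vertices and be connected by steps of length at most $r_i$. Such a cutting is determined by which pairs $(v,w)$, with $v$ good and $w\in\Gamma_{r_M}(v)$, lie in a common piece. So $\ent(\CC_i)\le mN\log2$. The {\em root} of a piece is its least vertex.

In $\CC_0$, each good vertex is a piece and all other vertices are anchored. Thus $\ent(Z_0|\Names)\le k^{-1}N\log N$.

At stage $i$, call an ordered pair of names {\em close} if it equals $(X_v,X_w)$ for some good $v$ and some $w\in\Gamma_{r_{i+1}}(v)$. Call a pair of names {\em likely} if its conditional probability of being close, given $Z_i$, is at least $\delta$. There are at most $mN/\delta$ likely pairs, and $Z_i$ determines them. A piece with root $v$ is {\em attachable} if $(X_v,X_w)$ is both close and likely for some $w$ outside the piece.

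If the mean number of attachable pieces is at most $N/k^2$, stop. Otherwise link the root of each attachable piece to the least such $w$. The links join pieces and anchored vertices into clusters. Anchor every cluster that contains an anchored vertex or has more than $k$ vertices. The other clusters are the pieces of $\CC_{i+1}$.

The number of pieces falls by at least half the number of attachable pieces. Its mean therefore falls by more than $N/(2k^2)$, and we stop at some stage $i<M$.

To pass from $Z_i$ to $Z_{i+1}$ it suffices to give the following.
\begin{itemize}
\item The cutting $\CC_{i+1}$, the links as a subset of the likely pairs of names, and the order of the names within each new piece. This costs $O(N)$.
\item The vertex of one name in each newly anchored cluster that had no anchored vertex. This costs $\log N$ for a cluster of more than $k$ vertices.
\item The vertices of the other newly anchored names, found in turn by moving along links and within old pieces. Each move has length at most $r_M$ and ends at a good vertex, so by \eqref{good} it costs at most $\log m$.
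\end{itemize}
No vertex is anchored twice. So the final $\CC=\CC_i$ and $Z=Z_i$ satisfy
\begin{equation}\label{cheap}
\ent(Z)\le\ent(\Names)+2k^{-1}N\log N+O(N).
\end{equation}
From now on write $\rho=kr_i$ and $r=r_{i+1}$. A piece with root $v$ lies in $\Gamma_\rho(v)$.

\subsection{The pieces are nearly independent}

Conditioning on $\CC$ might destroy (S2), since $\CC$ could contain a checksum of the names. The next lemma shows that a thinned version survives. Its proof is deferred to Section \ref{sec:side}.

\begin{Lemma}\label{Lside}
Let $\Theta$ be jointly distributed with $X$. Let $(F_j)$ be subsets of $V$ of size at most $m$, with each vertex in at most $m$ of them, and let $0<\eps\le1/4$. For some $t\in[\eps,2\eps]$, a $t$-thinning $Q$ of $V$ satisfies
\[ \sum_jI(X_{F_j};\Theta\,|\,Q,X_{Q\setminus F_j})\le m\eps^{-m}\ent(\Theta). \]
\end{Lemma}

Apply this with $\Theta=\CC$, with $\eps=1/(2k^2)$, and with the balls $\Gamma_r(v)$ about good vertices. The overlap condition follows from the second part of \eqref{good}. The chain rule and the first part of \eqref{good} then give
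\begin{equation}\label{Lambda}
\Lambda:=\sum_{v\ \mathrm{good}}I\big(X_{\Gamma_\rho(v)};\,\CC,X_{Q\setminus\Gamma_r(v)}\,\big|\,Q\big)\le k^{-1}N\log N+O(N).
\end{equation}

Now condition on $\CC=c$, with $n\ge1$. A {\em cell} is a piece or a single anchored vertex. Let $\xi$ be the array with entries $U_1,\ldots,U_n$ and $X_w$, $w\in V_0$, indexed by the disjoint union of $\{1,\ldots,n\}$ and $V_0$. Let $S$ be a $1/k$-thinning of the index set. Reveal the retained anchored names first, and then apply \eqref{han} conditionally to the exchangeable variables $U_j$. This gives
\begin{equation}\label{step1}
\ent_c(\xi)\ge\ent_c(X_{V_0})-k^{-1}bN\log N+(1-k^{-1})\,n\,\ent_c(U_1|S_1,\xi_{S_1}).
\end{equation}
Since $n\,\ent_c(U_1)\le bN\log N+n\log k$, dropping the factor $1-k^{-1}$ makes a small error.

\paragraph{Removing the neighbors.}
Put $J=\tau(1)$ and let $v$ be the root of $B_J$. Let $R$ be the set of indices, other than $1$, whose cells meet $\Gamma_r(v)$. Let $R^*\subseteq R$ consist of those whose cells contain some $w\in\Gamma_r(v)$ with $(X_v,X_w)$ not likely. Then $R^*=R$ unless $B_J$ is attachable.

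The array $\xi$ is $Z$ together with an independent ordering, so it gives the same conditional law of $X$ as $Z$ does. A cell has at most $k$ names, and hence $\Pr_c(a\in R^*|\xi)\le k\delta$ for every index $a$. Put $S'=S_1\setminus R$. By Lemma \ref{Ldel} and the choice of $\delta$, the variation distance between $(\xi,S_1)$ and $(\xi,S')$ is at most
\[ \eta_c=k^{-2}+\Pr_c(B_J\mbox{ is attachable}). \]
By \eqref{tv},
\begin{equation}\label{step2}
\ent_c(U_1|S_1,\xi_{S_1})\ge\ent_c(U_1)-I_c(U_1;S',\xi_{S'})-\eta_c\log(kN^{bk})-\log2.
\end{equation}
The stopping rule gives $\Ex[n\eta_{\CC}]\le2N/k^2$. So the last two terms, multiplied by $n$ and averaged over $c$, make a small error.

\paragraph{What the remaining names say.}
Let $T$ be the collection of cells indexed by $S'$. Given $\tau$, it omits the cells meeting $\Gamma_r(v)$, of which there are at most $m$, and it is a $1/k$-thinning of the others. This law depends on $\tau$ only through $J$. So given $(J,T,X)$, the pieces in $T$ receive their indices by a uniform injection into $\{2,\ldots,n\}$. It follows that $(S',\xi_{S'})$ is obtained from $(T,X_T)$ using independent randomness. Since $X$ is independent of $(J,T)$,
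\begin{equation}\label{step3}
I_c(U_1;S',\xi_{S'})\le I_c(J,X_{B_J};T,X_T)=I_c(J;T)+I_c(X_{B_J};X_T|J,T).
\end{equation}
Given $J$, the relative entropy of $T$ with respect to a $1/k$-thinning of all cells is at most $m\log k$. So $I_c(J;T)\le m\log k$.

The thinning $Q$ in \eqref{Lambda} omits some vertex of a given cell with probability at most $kt\le1/k$, independently for different cells. So given $J$ we can couple $T$ and $Q$, independently of $X$, so that all cells of $T$ lie in $Q\setminus\Gamma_r(v)$. Different pieces have different roots, and therefore
\[ n\,I_c(X_{B_J};X_T|J,T)\le\sum_{u\ \mathrm{good}}I_c(X_{\Gamma_\rho(u)};X_{Q\setminus\Gamma_r(u)}|Q). \]
The average of the right side over $c$ is at most $\Lambda$, which is small.

Combining \eqref{step1}--\eqref{step3}, the average of $\ent_c(\xi)$ is at least the average of $\ent_c(X_{V_0})+n\,\ent_c(U_1)$, up to a small error. Cuttings with $n=0$ contribute equally to both averages. By \eqref{Z} and \eqref{cheap},
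\begin{equation}\label{low}
\cost(\CC)\le\ent(\Names)+\mbox{a small error}.
\end{equation}
Since $k$ is arbitrary, Theorem \ref{T1} follows. \qed

\subsection{Proof of Lemma \ref{Lside}}\label{sec:side}

The function $\phi(t)=\ent(\Theta|Q,X_Q)$ is a polynomial that takes values in $[0,\ent(\Theta)]$ for $0\le t\le1$. Differentiating in the omission probability of each vertex gives
\[ \phi'(t)=\sum_ug_u,\qquad g_u=I(X_u;\Theta|Q,X_{Q\setminus\{u\}}). \]
Choose $t\in[\eps,2\eps]$ with $\phi'(t)\le\ent(\Theta)/\eps$.

Expand the $j$th term of the lemma by the chain rule over $u\in F_j$. The term for $u$ is the same average as $g_u$, but with $Q$ conditioned to have a prescribed pattern on $F_j\setminus\{u\}$. This pattern has probability at least $\eps^{m-1}$, and the quantity averaged is nonnegative. So the term is at most $\eps^{1-m}g_u$. Summing over $u$ and $j$ proves the lemma. \qed

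\subsection{The partition formula}

We prove Theorem \ref{T2}. First we may assume the names are distinct. For if not, append tags given by an independent uniform injection $V\to\{1,\ldots,N^2\}$. The shuffled tags are independent of $(\sigma,Y)$, so $\Xi$ is unchanged. The conditional information of a tag given any other tags is deterministic and equals $2\log N+O(1/N)$. So (S2) and (R1) persist, and the maximum in \eqref{part} changes by $O(1)$. Condition (R2) persists because the tags are exchangeable.

For the upper bound on $\ent(\Names)$, take a partition $\PP$, anchor its blocks of size greater than $k$, and use the others as pieces. At most $N/k$ blocks are anchored. By subadditivity and (R2), this deterministic cutting costs at most $\sum_B(h(B)-\log N)$ plus a small error.

For the lower bound, take the cutting in \eqref{low} and the vector $y$ in \eqref{dual}. We must allow for the dependence of $\CC$ on $X$.

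Consider first the anchored part. Fix an order $\prec$ and put $\ell_v=-\log p(X_v|X_u,u\prec v)$. Then
\[ \ent_c(X_{V_0})\ge\sum_{v\in V_0}\ent_c(X_v|X_u,u\prec v)=\sum_{v\in V_0}\big(\Ex_c\ell_v-d_v(c)\big), \]
where the $d_v(c)\ge0$ are conditional relative entropies and $\sum_{v\in V}\Ex\, d_v(\CC)=I(X;\CC)=O(N)$. By (R1), the average of the right side is at least $\Ex\,y^\prec(V_0)-o(N\log N)$, uniformly in the order. By Edmonds' theorem, the average of $\ent_c(X_{V_0})$ is at least $\Ex\,y(V_0)-o(N\log N)$.

Now consider the pieces. We have $n\,\ent_c(X_{B_J})\ge\sum_j\ent_c(X_{B_j})$. For a piece $B$ with root $v$, put $\ell_B=-\log p(X_B)$. Then $\ent_c(X_B)$ equals $\Ex_c\ell_B$ minus the relative entropy of the conditioned law of $X_B$ with respect to its unconditioned law. That relative entropy can only increase if $B$ is replaced by $\Gamma_\rho(v)$. So these relative entropies, summed over pieces and averaged over $c$, total at most
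\[ \sum_{v\ \mathrm{good}}I(X_{\Gamma_\rho(v)};\CC)\le\Lambda. \]
At most $2^mN$ sets can occur as pieces, so (R1) and the chain rule give $\Ex\sum_j|\ell_{B_j}-h(B_j)|=o(N\log N)$. Hence, up to a small error,
\[ \cost(\CC)\ge\Ex\Big[y(V_0)+\sum_j(h(B_j)-\log N)\Big]\ge y(V). \]
Together with \eqref{low} and \eqref{dual}, this proves the theorem. \qed

\section{An unknown graph}\label{sec:unknown}

\subsection{Reduction to local rules}

Theorem \ref{T3} rests on the following statement. It says that, as far as entropy is concerned, the columns behave like independent samples from a coarser model $W$ in which some shared bits have been split into independent ones.

\begin{Proposition}\label{Pvis}
Fix $m$ and $\gamma>0$, and let $N$ be large. Let $\theta=(f,\Pi)$ be a random local rule of size $m$ with any distribution, and given $\theta$ let $X$ have i.i.d.\ columns with law $\nu_\theta$. There is a random rule $W=(f,\Pi')$, with $\Pi'$ refining $\Pi$, such that
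\begin{itemize}
\item[(a)] $\ent(x|W)\le\Ex\,\ent(\nu_W)+\gamma N$, where $x$ has law $\nu_\theta$ given $(\theta,W)$;
\item[(b)] $\ent(X)\ge\ent(W)+L\,\Ex\,\ent(\nu_W)-\gamma N\log N$.
\end{itemize}
\end{Proposition}

\paragraph{Proof of Theorem \ref{T3}.}
The upper bound is subadditivity. For the lower bound, let $\theta$ be a rule of size $m$ nearest to $\nu_G$, and let $t$ be the mean distance. By \eqref{fano}, applied to one column and to all $NL$ letters, replacing $\nu_G$ by $\nu_\theta$ changes each side of \eqref{two} by at most $LN\psi(t)$. Letting $m\to\infty$ at the end, we may assume $\nu_G=\nu_\theta$.

The proposition now gives the required inequality, except that $W$ is not a function of $\theta$. Let $p(w)$ and $p(x|w)$ be the mass functions in (a), so that
\[ \ent(W)+L\,\ent(x|W)=\Ex\Big[-\log p(W)-L\sum_x\nu_\theta(x)\log p(x|W)\Big]. \]
For each $\theta$, replace $W$ by a value minimizing the bracket. Entropy is at most cross-entropy, so this function of $\theta$ does at least as well. \qed

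\subsection{Proof of Proposition \ref{Pvis}}

We need a lemma saying that hidden equalities among bits cost almost no entropy. Its proof is deferred to Section \ref{sec:bits}.

\begin{Lemma}\label{Lbits}
Let $\Pi$ be a random partition of an $n$-element set into classes of size at most $m$, with equivalence relation $\sim$. Let $\zeta$ be a random vector of bits that is constant on classes, and put $\iota=\Ex|\Pi|\log2-\ent(\zeta|\Pi)$. Let $0<\eps<1$ and $\delta=\eps^{m+2}/m$. Let $e$ be the mean number of ordered pairs $a\ne a'$ with $a\sim a'$ and $\Pr(a\sim a'|\zeta)\ge\delta$. Then
\[ n\log2-\ent(\zeta)\le4\eps n+2e+m\eps^{-m-1}\iota. \]
\end{Lemma}

Fix $\eps$, and take $\delta$ as in the lemma. Let $\zeta^s$ be the bits in the slots for column $s$, so that $x^s=f(\zeta^s)$. Write $x^{<s}$ for the earlier columns.

Start from $W_0=(f,\Pi_0)$, where $\Pi_0$ consists of singletons. Given $W_j=(f,\Pi_j)$, call an ordered pair of slots {\em exposed at $s$} if it is equivalent under $\Pi$ but not under $\Pi_j$, and
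\[ \Pr(a\sim a'\,|\,W_j,x^{<s},\zeta^s)\ge\delta. \]
If for some $s$ the mean number of exposed pairs exceeds $\eps N$, choose such an $s$ and merge along those pairs to form $\Pi_{j+1}$. Otherwise stop. There are at most $m^2N$ equivalent ordered pairs, so we stop within $m^2/\eps$ steps. Call the result $W=(f,\Pi')$.

Given $(W_j,X)$, we can specify $W_{j+1}$ by giving the $mN$ bits $\zeta^s$ and then a subset of a known list of at most $m^2N/\delta$ pairs. Also $\ent(f)=O(N)$. Thus $\ent(W|X)=O(N)$. Writing $F_s=(W,x^{<s})$, we obtain
\begin{equation}\label{chain}
\ent(X)\ge\ent(W)+\sum_{s=1}^L\ent(x^s|F_s)-O(N).
\end{equation}

Put $\iota_s=I(\zeta^s;F_s|\theta)$. The $\zeta^s$ are independent given $\theta$, so
\[ \sum_s\iota_s\le\sum_sI(\zeta^s;W|\theta,\zeta^{<s})\le\ent(W|\theta)\le mN\log m. \]
Since $L\to\infty$, the average of $\iota_s$ over $s$ is $o(N)$.

Apply Lemma \ref{Lbits} conditionally on $F_s$, taking the classes of $\Pi'$ as the ground set. There are at most $mN$ of them. The mean of $e$ is at most $\eps N$ by the stopping rule, and the mean of $\iota$ is $\iota_s$. So
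\[ \Ex|\Pi'|\log2-\ent(\zeta^s|F_s)\le6m\eps N+m\eps^{-m-1}\iota_s. \]
Now use \eqref{marton} for $W$ and for $\theta$, with Jensen's inequality:
\begin{align}
L^{-1}\sum_s\Ex\,\bar d\big(\law(x^s|F_s),\nu_W\big)&\le m^2\sqrt{6m\eps}+o(1),\label{d1}\\
L^{-1}\sum_s\Ex\,\bar d\big(\law(x^s|\theta,F_s),\nu_\theta\big)&=o(1).\label{d2}
\end{align}
For sufficiently small $\eps$, part (b) follows from \eqref{chain}, \eqref{d1} and \eqref{fano}.

For part (a), average the laws in \eqref{d1} and \eqref{d2} given $W$. Both first arguments become $\law(x^s|W)$, and $\nu_\theta$ becomes $\law(x|W)$. Convexity of $\bar d$ and the triangle inequality give $\Ex\,\bar d(\law(x|W),\nu_W)\le m^2\sqrt{6m\eps}+o(1)$. Apply \eqref{fano} again. None of the bounds depends on the distribution of $\theta$. \qed

\subsection{Proof of Lemma \ref{Lbits}}\label{sec:bits}

For a bit $z$ and a random variable $F$, put $\mathrm{adv}(z|F)=\Ex|2\Pr(z=1|F)-1|$. This is the maximum of $\Ex[(2z-1)g(F)]$ over $|g|\le1$, so it changes by at most twice the variation distance when the law of $(z,F)$ changes. Concavity of $\EE$ and Pinsker's inequality give
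\begin{equation}\label{adv}
\log2-\ent(z|F)\le\mathrm{adv}(z|F)\le\eps+\eps^{-1}\big(\log2-\ent(z|F)\big).
\end{equation}
Let $S$ be an $\eps$-thinning. By \eqref{han} and \eqref{adv},
\[ n\log2-\ent(\zeta)\le\eps n+\sum_a\mathrm{adv}(\zeta_a|S_a,\zeta_{S_a}). \]
Let $S'_a$ be $S$ with the whole class of $a$ removed. Apply Lemma \ref{Ldel} to the set of $a'\ne a$ with $a'\sim a$ and $\Pr(a\sim a'|\zeta)<\delta$. It shows that $(\zeta,S_a)$ and $(\zeta,S'_a)$ are within variation distance $\eps+e_a$, where $e_a$ is the contribution to $e$ from pairs beginning with $a$. Hence
\[ \mathrm{adv}(\zeta_a|S_a,\zeta_{S_a})\le3\eps+2e_a+d_a/\eps,\qquad d_a=\log2-\ent(\zeta_a|\Pi,S'_a,\zeta_{S'_a}). \]
It remains to show that $\sum_ad_a\le m\eps^{-m}\iota$.

Condition on the values of $\Pi$ and $S$. Each class meeting $S$ contributes at most $\log2$ to $\ent(\zeta_S)$, so under this conditioning
\[ |\Pi|\log2-\ent(\zeta)\ge\sum_{K\in\Pi:\ K\cap S=\emptyset}\big(\log2-\ent(\zeta_K|\zeta_S)\big). \]
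Given $\Pi$, a class $K$ misses $S$ with probability at least $\eps^m$, independently of $S\setminus K$. Each class has at most $m$ elements, so taking expectations gives $\iota\ge\eps^mm^{-1}\sum_ad_a$. \qed

\subsection{Proofs of the corollaries}

We first check that \eqref{part} holds for locally generated names. For a rule of size $m$, join two vertices if they read a common bit. This graph has degree at most $m^2$, and (S2) holds with $r=\rho+1$. So Theorem \ref{T2} applies to every sequence of such rules, and hence uniformly over them. By \eqref{Xi} and \eqref{fano}, moving the column law a distance $t$ in $\bar d$ changes each side of \eqref{part} by at most $2LN\psi(t)$. Thus \eqref{part} holds conditionally on $G$, with an error whose mean absolute value is $o(N\log N)$.

\paragraph{Proof of Corollary \ref{C4}.}
By invariance $X$ has the law of $Y$, so the first formula is Theorem \ref{T3}. The law of $\Names$ given $G$ depends only on $\GG^{unl}$, so the second formula is the averaged form of \eqref{part}.

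Given $(G,\GG)$, the array $X$ is uniform on an orbit of $\Aut\,G$. Its stabilizer moves only vertices with non-unique names. So
\[ \ent(\GG|\GG^{unl})=\Ex[h_G(V)-\log|\Aut\,G|]+o(N\log N), \]
and the chain rule gives the third formula. \qed

\paragraph{Proof of Corollary \ref{C5}.}
Let $E$ be the edge set and $\Delta$ the degree bound. An estimate of $\sigma E$ with $o(N)$ mean errors gives $\ent(\sigma E|Y)\le\binom N2\EE(o(1/N))=o(N\log N)$. By connectedness $|\Aut\,G|\le N\Delta^N$, so $\Xi=o(N\log N)$. If $\beta\kappa<1$, this contradicts \eqref{part} along a subsequence.

If $\beta\kappa>1$, choose $\beta'<\beta$ with $\beta'\kappa>1$. Let $Y'$ be the first $L'\sim\beta'\log N$ columns of $Y$, and let $Y''$ be the rest. By \eqref{part}, $\ent(\sigma|Y')=o(N\log N)$. Draw $\hat\sigma$ afresh from the law of $\sigma$ given $Y$. The columns $y^s$ are independent given $\sigma$, so
\[ \sum_{s>L'}I(y^s;\hat\sigma|\sigma)\le I(Y'';\hat\sigma|\sigma,Y')\le\ent(\hat\sigma|Y')=\ent(\sigma|Y'). \]
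Hence $I(y^s;\hat\sigma|\sigma)=o(N)$ for some $s$.

Write $\nu^\sigma$ for the relabelled column law. Generate the bits $\zeta$ of an approximating local rule from $(\sigma,y^s)$, using an optimal coupling and fresh randomness. Then $I(\zeta;\hat\sigma|\sigma)=o(N)$. Applying \eqref{marton} and then letting $m\to\infty$ gives
\[ \Ex\,\bar d\big(\law(y^s|\sigma,\hat\sigma),\nu^\sigma\big)\to0. \]
The roles of $\sigma$ and $\hat\sigma$ are symmetric, so $\Ex\,\bar d(\nu^\sigma,\nu^{\hat\sigma})\to0$. By recognizability, any coupling of these two laws disagrees on each pair in $\sigma E\,\triangle\,\hat\sigma E$ with probability at least $\eta$. Therefore
\[ \eta\,|\sigma E\,\triangle\,\hat\sigma E|\le2\Delta N\,\bar d(\nu^\sigma,\nu^{\hat\sigma}), \]
and $\hat\sigma E$ is the required estimate. \qed

\section{Open problems}\label{sec:open}

Our formulas are optimization problems for each $N$, and we have not shown that their normalized values converge. Even for the hybrid model we have not evaluated them in closed form. The other problem in \cite{AR}, a general formula in terms of bounded neighborhoods, is not settled here.

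Theorem \ref{T1} allows arbitrary short-range names but needs a known graph, while Theorem \ref{T3} allows any random graph but needs independent columns. Is there a common generalization? Our proof of Theorem \ref{T3} discloses the hidden bits behind one column, and it has no counterpart when a name cannot be split into cheap parts.

Finally, the codes and the estimator use conditional probabilities that may be hard to compute. For which models can these entropies be attained in polynomial time?

\begin{thebibliography}{99}\small
\bibitem{AR} D. J. Aldous and N. Ross. Entropy of some models of sparse random graphs with vertex-names. arXiv:1301.0337, 2013.
\bibitem{AFKS} N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. {\em Combinatorica} 20, 2000.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. {\em Ann. of Math.} 194, 2021.
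\bibitem{BBN} P. Balister, B. Bollob\'as and B. Narayanan. Reconstructing random jigsaws. arXiv:1707.04730, 2017.
\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. {\em IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{BoC} C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. {\em Probab. Theory Related Fields} 163, 2015.
\bibitem{Chan} C. Chan, A. Al-Bashabsheh, J. Ebrahimi, T. Kaced and T. Liu. Multivariate mutual information inspired by secret-key agreement. {\em Proc. IEEE} 103, 2015.
\bibitem{CN} I. Csisz\'ar and P. Narayan. Secrecy capacities for multiple terminals. {\em IEEE Trans. Inform. Theory} 50, 2004.
\bibitem{CMK} D. Cullina, P. Mittal and N. Kiyavash. Fundamental limits of database alignment. arXiv:1805.03829, 2018.
\bibitem{DA} P. Delgosha and V. Anantharam. Universal lossless compression of graphical data. {\em IEEE Trans. Inform. Theory} 66, 2020.
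\bibitem{DM} A. Dembo and A. Montanari. Ising models on locally tree-like graphs. {\em Ann. Appl. Probab.} 20, 2010.
\bibitem{LPRZ} D. Z. Lee, F. Pernice, A. Rajaraman and I. Zadik. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723, 2025.
\bibitem{Mart} A. Martinsson. A linear threshold for uniqueness of solutions to random jigsaw puzzles. arXiv:1701.04813, 2017.
\bibitem{Mar} K. Marton. A simple proof of the blowing-up lemma. {\em IEEE Trans. Inform. Theory} 32, 1986.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. {\em European Trans. Telecommun.} 19, 2008.
\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
\bibitem{MR} E. Mossel and N. Ross. Shotgun assembly of labeled graphs. arXiv:1504.07682, 2015.
\bibitem{SW} N. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. arXiv:0905.2639, 2009.
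\bibitem{SC} J. Scarlett and V. Cevher. On the difficulty of selecting Ising models with approximate recovery. arXiv:1602.03647, 2016.
\bibitem{Sch} A. Schrijver. {\em Combinatorial Optimization: Polyhedra and Efficiency.} Springer, 2003.
\bibitem{WH} R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.
\end{thebibliography}

\end{document}
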